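# A Short Convergence Proof for the Continuous-time Distributed Least Squares Algorithm via Gaussian Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the error bounds of Zhu and Liu (2023) for the diffusion least squares (LS) algorithm of continuous-time stochastic systems. As in their work, the weights are doubly stochastic, the noise filters satisfy a strictly positive real condition, and the algorithm is assumed to have a solution for all time. We attach a Gaussian density to each sensor and follow one scalar, the product of these densities at the true parameter. Diffusion cannot decrease this product, by the inequality of arithmetic and geometric means, and an exponential martingale keeps it away from zero during adaptation. This bounds the weighted estimation error without any excitation condition. On a connected network in which every sensor is its own neighbor, the almost sure convergence rate follows. An example shows that the rate can fail if the self-neighbor convention is dropped.

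## 1 Introduction

Distributed estimation allows a network of sensors to identify a parameter that none of them could identify from its own data. In feedback systems the regressors depend on past noise, so a useful convergence theory must do without independence or stationarity. For a single sensor, the LS algorithm has such a theory in discrete time (cf. Lai and Wei, 1982) and in continuous time (cf. Chen and Guo, 1990, 1991).

For discrete-time networks, Xie et al. (2021) extended this theory to an algorithm in which neighbors fuse both estimates and information matrices. They controlled the fusion step by inequalities for convex combinations of positive definite matrices and by the Ky Fan determinant inequality. Their matrix inequalities remain in use in recent work (cf. Gan and Liu, 2026).

For continuous-time networks with correlated noise, Zhu and Liu (2023) proved that the squared estimation error is $O(\log R(t)/\lambda_{\min}^n)$ almost surely. Here $R(t)$ measures the total energy of the regressors and $\lambda_{\min}^n$ measures their joint excitation. Theirs is the only proof of this result known to us. It stacks the sensors into one error equation and carries a quadratic form and a determinant through the diffusion steps separately, using the two inequalities of Xie et al. (2021). It then applies an iterated-logarithm estimate to the noise and expands the information matrices in powers of the weight matrix.

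In this paper, the quadratic form and the determinant are kept together as the logarithm of a Gaussian density. The contributions are the following.

1. We handle the diffusion step by the scalar inequality of arithmetic and geometric means. It replaces both matrix inequalities, and no stacked error equation is needed.
2. We prove both theorems of Zhu and Liu (2023) in their setting, with the self-neighbor convention made explicit for the second one. The maximal inequality for positive supermartingales replaces the iterated-logarithm estimate, and conservation of the total information replaces the expansions.
3. The same argument gives an explicit inequality valid at all times, whose random constant has an exponential tail.

The ingredients have earlier sources. The fusion rule is known to be a normalized geometric mean of Gaussian densities (cf. Hurley, 2002; Battistelli and Chisci, 2014). Such means are standard in opinion pooling, where the bound on the normalizing constant is familiar (cf. Heskes, 1998), and in social learning (cf. Lalitha et al., 2018, 2019). Integrating a geometric mean of centered Gaussians is a classical proof of the Ky Fan inequality (cf. Beckenbach and Bellman, 1961). Following a posterior density at the true parameter is a form of the method of mixtures (cf. Robbins and Siegmund, 1970; Abbasi-Yadkori et al., 2011; Waudby-Smith and Ramdas, 2020). The filter identity in Lemma 2 and the Itô calculation in Lemma 3 belong to the single-sensor theory and also appear in Zhu and Liu (2023). What we add is the observation that these ideas together prove the network theorems.

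Section 2 describes the system and the algorithm, and Section 3 contains the proofs. Section 4 gives the example on self-neighbors, and Section 5 concludes.

## 2 Problem Formulation

### 2.1 Some Preliminaries

#### 2.1.1 Matrices

We write $\|X\|$ for the Euclidean operator norm, $\det X$ for the determinant and $\lambda_{\min}(X)$ for the smallest eigenvalue. For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite. The constant in an almost sure (a.s.) bound $O(\cdot)$ may depend on the sample path, but not on time.

#### 2.1.2 Graphs

The sensors $1,\dots,N$ are the vertices of an undirected graph $\mathcal G$. The weight matrix $\mathcal A=(a_{ij})$ is nonnegative, and $a_{ij}>0$ exactly when $j$ is a neighbor of $i$. It is doubly stochastic, that is, each row and each column sums to one. When $\mathcal G$ is connected, $D$ denotes its diameter, with $D=1$ if $N=1$.

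#### 2.1.3 Continuous-Time Martingales

All processes are progressively measurable with respect to a filtration $\{\mathcal F_t\}$. Besides Itô's formula, we use one textbook fact (cf. Revuz and Yor, 1999): a positive continuous local martingale $Z$ with $Z(0)=1$ is a supermartingale, and hence $\mathbb P(\sup_t Z(t)>z)\le 1/z$ for $z>0$.

**Lemma 1.** *Let $\{w(t),\mathcal F_t\}$ be a standard Wiener process, let $g$ have locally square integrable paths, and let $\varepsilon>0$. Then*

$$
\zeta=\sup_{t\ge0}\Big\{-\int_0^t g\,\mathrm dw-\frac{\varepsilon}{2}\int_0^t g^2\,\mathrm ds\Big\}
$$

*satisfies $\mathbb P(\zeta>x)\le e^{-\varepsilon x}$ for all $x\ge0$. In particular, $\zeta<\infty$ a.s.*

**Proof.** Apply the fact above to the exponential local martingale $Z(t)=\exp\{-\varepsilon\int_0^t g\,\mathrm dw-\frac{\varepsilon^2}{2}\int_0^t g^2\,\mathrm ds\}$. ∎

### 2.2 Distributed LS Algorithm

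Let $S$ be the integral operator, $Sx(t)=\int_0^t x(s)\,\mathrm ds$. The scalar output $y_i$, input $u_i$ and noise $v_i$ of sensor $i$ satisfy

$$
a(S)y_i=Sb(S)u_i+c(S)v_i,\qquad d(S)v_i=w_i, \tag{1}
$$

where

$$
\begin{aligned}
a(S)&=1+a_1S+\dots+a_pS^p, & b(S)&=b_1+b_2S+\dots+b_qS^{q-1},\\
c(S)&=1+c_1S+\dots+c_rS^r, & d(S)&=1+d_1S+\dots+d_rS^r .
\end{aligned}
$$

The filter $d(S)$ is known and stable. Each $\{w_i(t),\mathcal F_t\}$ is a standard Wiener process, and no independence between sensors is assumed. The inputs have locally square integrable paths and may be generated by feedback.

Put $m=p+q+r$ and define the vectors in $\mathbb R^m$

$$
\begin{aligned}
\theta&=[-a_1,\dots,-a_p,\ b_1,\dots,b_q,\ c_1,\dots,c_r]^T,\\
\phi_i^0&=[y_i,\dots,S^{p-1}y_i,\ u_i,\dots,S^{q-1}u_i,\ v_i,\dots,S^{r-1}v_i]^T .
\end{aligned}
$$

The first equation in (1) becomes

$$
y_i=S(\theta^T\phi_i^0)+v_i . \tag{2}
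$$

Zhu and Liu (2023) estimate $\theta$ by the following algorithm, in which the sensors communicate at instants $0=t_0<t_1<\cdots$ tending to infinity. We join their signals on the successive intervals $[t_k,t_{k+1})$ into signals on $[0,\infty)$, and write $t_k-$ for left limits.

---

**Algorithm 1 (Distributed LS).** Sensor $i$ starts from any $\theta_i(0)\in\mathbb R^m$ and any positive definite $P_i(0)$.

**Step 1: Adaptation.** On each interval $[t_k,t_{k+1})$,

$$
\mathrm d\theta_i=P_i\phi_i\,\mathrm d\eta_i,\qquad \mathrm dP_i=-P_i\phi_i\phi_i^TP_i\,\mathrm dt, \tag{3}
$$

where $\phi_i$ is $\phi_i^0$ with $v_i$ replaced by $\hat v_i$, and

$$
\hat v_i=y_i-S(\theta_i^T\phi_i),\qquad \eta_i=d(S)\hat v_i . \tag{4}
$$

**Step 2: Diffusion.** At each $t_k$ with $k\ge1$, writing $Q_i=P_i^{-1}$,

$$
\begin{aligned}
Q_i(t_k)&=\sum_j a_{ij}Q_j(t_k-),\\
Q_i(t_k)\theta_i(t_k)&=\sum_j a_{ij}Q_j(t_k-)\theta_j(t_k-).
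\end{aligned} \tag{5}
$$

---

The differential $\mathrm d\eta_i$ is the filtered innovation $d(S)\{\mathrm dy_i-\phi_i^T\theta_i\,\mathrm dt\}$. As in Zhu and Liu (2023), it is a standing hypothesis that (3)–(5) have a strong solution on $[0,\infty)$.

The second equation in (3) has the unique solution $P_i(t)=\big(Q_i(t_k)+\int_{t_k}^t\phi_i\phi_i^T\,\mathrm ds\big)^{-1}$. Thus $Q_i$ stays positive definite, and between diffusion instants

$$
\mathrm dQ_i=\phi_i\phi_i^T\,\mathrm dt. \tag{6}
$$

The columns of $\mathcal A$ sum to one, so (5) leaves $\sum_iQ_i$ unchanged. The total information is therefore the continuous process

$$
\Gamma(t):=\sum_iQ_i(t)=\sum_i Q_i(0)+\sum_i\int_0^t\phi_i\phi_i^T\,\mathrm ds . \tag{7}
$$

## 3 Performance Analysis of Algorithm 1

The errors to be bounded are

$$
\tilde\theta_i=\theta-\theta_i,\qquad g_i=\phi_i^T\tilde\theta_i,\qquad V=\sum_i\tilde\theta_i^TQ_i\tilde\theta_i .
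$$

The bounds are expressed through

$$
R(t)=e+\max_i\|Q_i(0)\|+\sum_i\int_0^t\|\phi_i\|^2\,\mathrm ds
$$

and, for a connected graph and $n\ge D$,

$$
\lambda_{\min}^n=\lambda_{\min}\big(\Gamma(t_{n-D+1})\big).
$$

These are the quantities of Zhu and Liu (2023), apart from the summand $e$. It keeps $\log R(t)\ge1$ and does not affect the order of $\log R(t)$ once the other terms exceed one. Their definition of $R$ integrates up to $t_{n+1}$ when $t\in[t_n,t_{n+1})$, which can only enlarge the bounds below.

**Assumption 1.** The graph $\mathcal G$ is connected, and $a_{\min}:=\min_{i,j}(\mathcal A^D)_{ij}>0$.

**Remark 1.** Under the usual convention $a_{ii}>0$, the second clause follows from the first, since a shortest path can be padded with loops to length $D$. Zhu and Liu (2023) list only connectivity, but use $a_{\min}>0$ in the proof of their Theorem 2. Section 4 shows that this theorem is false under connectivity alone.

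**Assumption 2.** The filter $d(S)c^{-1}(S)-\frac12$ is strictly positive real. That is, the transfer function $H(s)=d(1/s)/c(1/s)$ has no pole in $\operatorname{Re}s\ge0$, and $\operatorname{Re}H(\mathrm i\omega)>\frac12$ for all real $\omega$.

Since $H(\infty)=1$, Assumption 2 gives

$$
\varepsilon:=\inf_{\omega\in\mathbb R}\operatorname{Re}H(\mathrm i\omega)-\tfrac12>0 .
$$

**Assumption 3 (Cooperative Excitation Condition).** As $n\to\infty$, $\log R(t_{n+1})/\lambda_{\min}^n\to0$ a.s.

Two lemmas prepare the theorems. The first concerns a single sensor and accounts for the correlated noise.

**Lemma 2.** *We have $\mathrm d\eta_i=\mathrm dw_i+h_i\,\mathrm dt$, where $h_i=d(S)c^{-1}(S)g_i$. Under Assumption 2,*

$$
\int_0^t g_ih_i\,\mathrm ds\ \ge\ \Big(\frac12+\varepsilon\Big)\int_0^t g_i^2\,\mathrm ds\qquad\text{for all }t\ge0. \tag{8}
$$

**Proof.** Let $\xi_i=\theta^T\phi_i^0-\theta_i^T\phi_i$. By (2) and (4), $\hat v_i=v_i+S\xi_i$. The vectors $\phi_i$ and $\phi_i^0$ differ only in their last $r$ entries, so

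$$
g_i=\xi_i+\theta^T(\phi_i-\phi_i^0)=\xi_i+(c_1S+\dots+c_rS^r)\xi_i=c(S)\xi_i .
$$

Also $\eta_i=d(S)(v_i+S\xi_i)=w_i+S\,d(S)\xi_i$. The Volterra operator $c(S)$ is invertible on every bounded interval, so the first claim follows.

Thus $h_i$ is the response to $g_i$, from zero initial state, of the causal filter $H$, which is stable under Assumption 2. Fix a sample path and a time $t$. Replacing the input by $g_i\mathbf 1_{[0,t]}$ does not change the output on $[0,t]$. If $G$ is the Fourier transform of this truncated input, Parseval's identity gives

$$
\int_0^t g_ih_i\,\mathrm ds=\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}H(\mathrm i\omega)\,|G(\omega)|^2\,\mathrm d\omega\ \ge\ \Big(\frac12+\varepsilon\Big)\int_0^tg_i^2\,\mathrm ds. \qquad ∎
$$

Now let $\rho_i(t,\cdot)$ be the Gaussian density on $\mathbb R^m$ with mean $\theta_i(t)$ and covariance $P_i(t)$. It is only a device and need not be a posterior density. Evaluating it at the true parameter, define

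$$
L(t)=\sum_i\log\rho_i(t,\theta)=\frac12\sum_i\log\det Q_i(t)-\frac12V(t)-\frac{Nm}{2}\log2\pi . \tag{9}
$$

**Lemma 3.** *Almost surely, for all $t\ge0$,*

$$
L(t)-L(0)\ \ge\ \sum_i\Big(\int_0^t g_i\,\mathrm d\eta_i-\frac12\int_0^tg_i^2\,\mathrm ds\Big). \tag{10}
$$

**Proof.** *Adaptation.* Between diffusion instants, $\mathrm d\tilde\theta_i=-P_i\phi_i\,\mathrm d\eta_i$. By Lemma 2, $\eta_i$ has quadratic variation $t$. Hence (6) and Itô's formula give

$$
\begin{aligned}
\mathrm d(\tilde\theta_i^TQ_i\tilde\theta_i)&=g_i^2\,\mathrm dt-2g_i\,\mathrm d\eta_i+\phi_i^TP_i\phi_i\,\mathrm dt,\\
\mathrm d\log\det Q_i&=\operatorname{tr}(P_i\,\mathrm dQ_i)=\phi_i^TP_i\phi_i\,\mathrm dt .
\end{aligned}
$$

The terms $\phi_i^TP_i\phi_i\,\mathrm dt$ cancel in (9), so the two sides of (10) have the same differential. It remains to show that $L$ has no downward jump.

*Diffusion.* As a function of $x$, $\log\rho_j(t,x)$ equals $-\frac12x^TQ_jx+x^TQ_j\theta_j$ plus a constant. Rule (5) averages exactly these coefficients. Therefore, for some $C_i>0$ independent of $x$,

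$$
\rho_i(t_k,x)=C_i\prod_j\rho_j(t_k-,x)^{a_{ij}}\ \le\ C_i\sum_ja_{ij}\,\rho_j(t_k-,x), \tag{11}
$$

by the inequality of arithmetic and geometric means. Integrating over $x$ gives $1\le C_i$. Now put $x=\theta$ in the equality in (11), take logarithms and sum over $i$:

$$
L(t_k)\ \ge\ \sum_j\Big(\sum_i a_{ij}\Big)\log\rho_j(t_k-,\theta)=L(t_k-). \qquad ∎
$$

The first theorem requires neither connectivity nor excitation. Its statements 1) and 2) form Theorem 1 of Zhu and Liu (2023).

**Theorem 1.** *Under Assumption 2, there are random variables $\zeta_i\ge0$ with $\mathbb P(\zeta_i>x)\le e^{-\varepsilon x}$ for $x\ge 0$ such that, almost surely, for all $t\ge0$,*

$$
V(t)+\varepsilon\sum_i\int_0^tg_i^2\,\mathrm ds\ \le\ V(0)+\sum_i\log\frac{\det Q_i(t)}{\det Q_i(0)}+2\sum_i\zeta_i . \tag{12}
$$

*Consequently, almost surely,*

$$
\begin{aligned}
&1)\quad \sum_i\int_0^t\big(\phi_i^T\tilde\theta_i\big)^2\,\mathrm ds=O(\log R(t)),\\
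&2)\quad \sum_i\tilde\theta_i^T(t)P_i^{-1}(t)\tilde\theta_i(t)=O(\log R(t)).
\end{aligned}
$$

**Proof.** Let $\zeta_i$ be the variable of Lemma 1 for $g_i$ and $w_i$. Lemmas 3 and 2, followed by the definition of $\zeta_i$, give

$$
L(t)-L(0)\ \ge\ \sum_i\Big(\int_0^tg_i\,\mathrm dw_i+\varepsilon\int_0^tg_i^2\,\mathrm ds\Big)\ \ge\ \sum_i\Big(\frac\varepsilon2\int_0^tg_i^2\,\mathrm ds-\zeta_i\Big).
$$

By (9), this is (12). By (7), $0<Q_i(t)\le\Gamma(t)\le NR(t)I_m$, so $\log\det Q_i(t)\le m\log(NR(t))$. Both terms on the left of (12) are nonnegative, and 1) and 2) follow. ∎

**Remark 2.** Zhu and Liu (2023) use strict positive realness through a version of (8) in which a constant $m_2$ is subtracted on the right. If that version is taken as the hypothesis, the only change is an extra term $2Nm_2$ on the right of (12).

The next statement is the main result of Zhu and Liu (2023), their Theorem 2.

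**Theorem 2.** *Under Assumptions 1 and 2, with $n$ determined by $t\in[t_n,t_{n+1})$, as $t\to\infty$,*

$$
\sum_i\|\tilde\theta_i(t)\|^2=O\Big(\frac{\log R(t)}{\lambda_{\min}^n}\Big)\quad\text{a.s.}
$$

*If Assumption 3 also holds, then $\theta_i(t)\to\theta$ a.s. for every $i$.*

**Proof.** Let $n\ge D$. Adaptation can only increase each $Q_j$, by (6), and diffusion averages these matrices with the nonnegative weights $a_{ij}$. Going back through the $D$ diffusion instants $t_n,\dots,t_{n-D+1}$ and using (7), we obtain

$$
Q_i(t)\ \ge\ \sum_j(\mathcal A^D)_{ij}\,Q_j(t_{n-D+1}-)\ \ge\ a_{\min}\,\Gamma(t_{n-D+1}).
$$

Hence $a_{\min}\lambda_{\min}^n\sum_i\|\tilde\theta_i(t)\|^2\le V(t)$, and Theorem 1 gives the bound. The last claim follows from $R(t)\le R(t_{n+1})$. ∎

**Remark 3.** The proofs also give finite-time bounds. For $0<\delta<1$, with probability at least $1-\delta$, the last term of (12) is at most $(2N/\varepsilon)\log(N/\delta)$. Symmetry of $\mathcal A$ was never used, and $D$ may be replaced throughout by any positive integer for which all entries of $\mathcal A^D$ are positive.

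## 4 An Example

This section shows that the second clause of Assumption 1 cannot simply be omitted. It plays no part in the proofs above.

Take $N=2$ with $a_{12}=a_{21}=1$ and $a_{11}=a_{22}=0$. The graph is connected with $D=1$, and $\mathcal A$ is symmetric and doubly stochastic. Take $p=r=0$ and $q=1$, so that $H=1$, Assumption 2 holds and $\phi_i=u_i$. Let $t_k=k$, $P_1(0)=P_2(0)=1$, $\theta_2(0)=\theta+1$, and

$$
u_1(t)=\max\{\sin\pi t,0\},\qquad u_2(t)=\max\{-\sin\pi t,0\}.
$$

Then $\lambda_{\min}^n=2+n/2$ and $R(t)=O(t)$ as $t\to\infty$, so Assumption 3 holds.

Rule (5) exchanges the pairs $(\theta_i,P_i)$ at every positive integer time. The pair that starts at sensor 2 is always held by the sensor whose input vanishes, so it is never updated. Thus $\sum_i\|\tilde\theta_i(t)\|^2\ge1$ for all $t$, although $\log R(t)/\lambda_{\min}^n\to0$. With the same inputs and all weights equal to $\frac12$, Theorem 2 gives $\sum_i\|\tilde\theta_i(t)\|^2=O(t^{-1}\log t)$ a.s.

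## 5 Concluding Remarks

Under the strictly positive real condition, the product of the sensors' Gaussian densities at the true parameter is almost surely bounded away from zero. The logarithmic bound on the weighted error of the distributed LS algorithm is a direct consequence, and connectivity enters only in converting it into a convergence rate. Existence of a global solution of the algorithm remains a hypothesis here, as it is in Zhu and Liu (2023).
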